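# Sparsity, bias and calibration of Stabl under increasing noise injection

Claude

*Autonomous unpublished manuscript*

**Stabl selects biomarkers by injecting artificial features and placing its threshold where an estimate of the false discovery proportion is smallest. More artificial features improve the estimate. Here we ask what they do to the selection, under exchangeability and a monotone likelihood condition. For any amount of noise, the threshold stays near the top of the ranking, with a dimension-free tail bound of optimal order. With unlimited noise, the selected list is stochastically no longer than on data without signal, and it has at most two features with probability above one half. Its false discovery rate then lies between 5/4 and 2 times the mean reported value, after adjustment for the null proportion, and both constants are sharp. The excess is carried by the last selected feature. Discounting that feature makes the reported minimum valid even conditionally on its own value, and the same correction applies to every block of the Grenander estimate of the local false discovery rate.**

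Stabl, introduced by Hédou et al. [1], ranks original and artificial features by their stability selection frequencies [2]. It estimates the false discovery proportion (FDP) above each threshold by counting artificial features, and it selects at the threshold with the smallest estimate, $q_+$. Hédou et al. bounded the probability that the FDP exceeds a multiple of $q_+$. In simulations, they found that the false discovery rate (FDR) is often below $\mathbb E q_+$ and that additional artificial features improve the estimate. This suggests injecting as much noise as possible. What does Stabl then select, and what does $q_+$ mean?

Existing theory does not settle this. Counting artificial features controls the FDR at a level fixed in advance [3]. Simultaneous bounds [4,5] cover any threshold, but do not locate the minimizer or determine its bias. With unlimited noise, Stabl becomes the Benjamini–Hochberg (BH) procedure [6] run at the smallest level that gives a rejection, which is the Simes p-value [7]. Fischer and Sechidis [8] use exactly this level to show that post hoc choices can fail: under the global null, the ratio of FDP to level has infinite mean. Ramdas [9] treats levels that are nonincreasing in the p-values, whereas this one is nondecreasing. Gao [10] obtains conditional guarantees for a different, discovery-targeted level.

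The closest work in technique is that of Soloff, Xiang and Fithian [11], recently extended to knockoffs [12]. It controls the probability that the last rejection is false, at a fixed level. We borrow their device of differentiating a minimum with respect to one p-value, and combine it with a symmetry of excursions and a correlation inequality.

## Results

There are $p$ original features, a fraction $\pi_0$ of them uninformative, and $m$ artificial features. The published algorithm has $m=p$. Assumptions and formal statements are given in Methods.

### The threshold stays near the top of the ranking

For all $p$, $m$ and $k$, the probability that more than $k$ original features and more than $k$ artificial features both pass the threshold is at most $9/\sqrt k$ (Theorem 1). The order is optimal.

For $m\ge p$, Stabl therefore controls the *number* of false discoveries in probability, whatever the dimension. The price is that, at fixed effect sizes, the fraction of informative features recovered tends to zero as their number grows (Corollary 1).

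### With unlimited noise, signal can only shorten the list

As $m\to\infty$, the size of the selection is stochastically largest when no feature is informative (Theorem 3). The list has one feature with probability at least $e^{-1}$, and at most two with probability at least $e^{-1}+e^{-2}>1/2$. This holds however numerous and strong the signals are, provided that their p-values have a nonincreasing joint density.

### The reported minimum is optimistic by a bounded factor

For every $m$, the FDR and $\pi_0\mathbb E q_+$ agree up to universal constants (Theorem 2). In the limit, where $q_+$ becomes $q_\infty$, the sharp bounds are

$$\tfrac54\,\pi_0\,\mathbb E q_\infty\ \le\ \mathrm{FDR}_\infty\ \le\ 2\,\pi_0\,\mathbb E q_\infty$$

(Theorem 4). When more than 80% of the features are uninformative, enough noise thus reverses the inequality observed in equation (5) of ref. 1.

### One feature accounts for the excess

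Count the false discoveries other than the last selected feature, and divide by the length of the list. Given $q_\infty$, the expectation of this ratio is at most $\pi_0q_\infty$ (Theorem 5). Repeating the rule on the unselected features produces the blocks of the Grenander estimator, and every block obeys a bound of the same form (Corollary 2).

## Discussion

The short lists returned by Stabl are partly a property of minimization. An accurate FDP estimate tends to be smallest at the very top of the ranking. Long lists are favored by the "+1" in the estimate, whose weight vanishes as $m$ grows. The number of artificial features should therefore be treated as a tuning parameter for sparsity. A short list is not itself evidence of signal, in line with the observation that Stabl often makes selections on null data [13].

The results have limits. The monotonicity condition holds for independent scores with monotone likelihood ratios and is vacuous under the global null, but we have not verified it for subsampled Lasso frequencies. The limit $m\to\infty$ assumes that adding noise leaves the original scores unchanged, which is an idealization for a joint fit, and it is approached slowly when signals are strong. We break ties, whereas an implementation may keep tied features together. Finally, we do not know whether the constant 2 holds at every finite $m$. There we prove only a universal constant.

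## References

1. Hédou, J. et al. Discovery of sparse, reliable omic biomarkers with Stabl. *Nat. Biotechnol.* **42** (2024). doi:10.1038/s41587-023-02033-x.
2. Meinshausen, N. & Bühlmann, P. Stability selection. *J. R. Stat. Soc. B* **72**, 417–473 (2010).
3. Weinstein, A., Barber, R. & Candès, E. A power and prediction analysis for knockoffs with lasso statistics. arXiv:1712.06465.
4. Katsevich, E. & Ramdas, A. Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Ann. Stat.* **48**, 3465–3487 (2020).
5. Song, Z., Jin, Y. & Candès, E. J. Everywhere valid bounds on false discovery proportions in conformal inference. arXiv:2605.20726.
6. Benjamini, Y. & Hochberg, Y. Controlling the false discovery rate. *J. R. Stat. Soc. B* **57**, 289–300 (1995).
7. Simes, R. J. An improved Bonferroni procedure for multiple tests of significance. *Biometrika* **73**, 751–754 (1986).
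8. Fischer, L. & Sechidis, K. Choosing the nominal level post-hoc with knockoffs using e-values. arXiv:2511.11166.
9. Ramdas, A. The stable false discovery rate. arXiv:2611.19585.
10. Gao, Z. Discovery-targeted false discovery rate control. arXiv:2611.30031.
11. Soloff, J. A., Xiang, D. & Fithian, W. The edge of discovery: controlling the local false discovery rate at the margin. arXiv:2207.07299.
12. Soloff, J. A. A local knockoff filter for controlling the boundary false discovery rate. arXiv:2612.00666.
13. Nir, R. & Keinan, G. Select-then-Knock: multi-split feature selection for compact biomarker nomination. arXiv:2611.37993.

## Methods

### Notations

The original features are split into an informative set $S$ and a null set $N$, with $\pi_0=|N|/p$. The set $A$ contains $m\ge1$ artificial features. All features are ranked by decreasing score, with ties broken at random. Let $a_k$ count the artificial features above the $k$th original feature, and put

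$$r=\min_{1\le k\le p}\frac{1+a_k}{k},\qquad q_+=\frac pm\,r .$$

Let $K$ be the smallest minimizer and $D=a_K$. The selection $\hat S$ consists of the top $K$ original features, and $\mathrm{FDR}=\mathbb E[\,|\hat S\cap N|/K\,]$.

The factor $p/m$ adjusts for the amount of noise and does not affect $\hat S$. For $m=p$, this is the rule of ref. 1 restricted to nonempty selections. The restriction matters only when $q_+\ge1$.

### Theoretical guarantees

**Assumption 1 (exchangeability).** The law of the ranking is invariant under permutations of $N\cup A$.

This follows from the assumption of ref. 1 when the fit treats columns symmetrically.

**Assumption 2 (monotonicity).** If a ranking places an informative feature immediately below an artificial one, then the ranking with the two exchanged is at least as probable.

**Assumption 3 (fixed score model).** Features are ranked by increasing p-values $P_j\in(0,1)$. Those indexed by $N\cup A$ are independent uniforms, independent of $(P_j)_{j\in S}$. The latter have a joint density that is nonincreasing in each coordinate and does not depend on $m$.

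Assumption 3 implies the first two. It allows informative features to be dependent and of unequal strength.

**Theorem 1.** *Under Assumptions 1 and 2, for every integer $k\ge1$,*
$$\mathbb P(K>k\text{ and }D>k)\le 9/\sqrt k .$$

**Corollary 1.** *Under Assumptions 1 and 2, if $m\ge|N|$, then*
$$\mathbb P(|\hat S\cap N|>3k)\le 9/\sqrt k+e^{-k/2}.$$
*Under Assumption 3 with $S\ne\emptyset$, let $G$ be the average distribution function of the informative p-values. Then, for $1\le k<m$,*
$$\frac{\mathbb E|\hat S\cap S|}{|S|}\le\frac9{\sqrt k}+\frac k{|S|}+G\Big(\frac{k+1}{m+1}\Big).$$

**Theorem 2.** *Put $\bar\pi=\pi_0m/(m+1)$. Under Assumption 1,*
$$\mathrm{FDR}\ \ge\ \bar\pi\,\mathbb E\Big[q_+\frac{D+1}{D+2}\Big]\ \ge\ \tfrac12\,\bar\pi\,\mathbb Eq_+ .$$
*Under Assumptions 1 and 2, $\mathrm{FDR}\le C\bar\pi\,\mathbb Eq_+$ for an absolute constant $C$.*

Under Assumption 3, let $P_{(1)}<\dots<P_{(p)}$ be the original p-values, and define

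$$\rho=\min_k P_{(k)}/k,\qquad q_\infty=p\rho .$$

The minimizer $K_\infty$ is almost surely unique. Let $\hat S_\infty$ be the top $K_\infty$ features, $b$ the last of them, and $\hat S^\circ=\hat S_\infty\setminus\{b\}$.

As $m\to\infty$, we have $a_k/m\to P_{(k)}$ almost surely. Hence $\hat S=\hat S_\infty$ eventually and $q_+\to q_\infty$. Because $q_+\le2$, bounded convergence gives $\mathbb Eq_+\to\mathbb Eq_\infty$. Likewise, the FDR tends to that of $\hat S_\infty$, written $\mathrm{FDR}_\infty$.

**Theorem 3.** *Under Assumption 3, $K_\infty$ is stochastically largest when $S=\emptyset$. In that case, for $1\le k\le p$,*
$$\mathbb P(K_\infty=k)=\frac1k\binom pk\Big(\frac kp\Big)^k\Big(1-\frac kp\Big)^{p-k}\ \ge\ \frac{e^{-k}k^{k-1}}{k!}. \tag{1}$$

The law (1) belongs to the classical theory of the concave majorant of a uniform sample (see ref. 14), and we claim novelty only for the comparison. As $p\to\infty$, it converges to the Borel law on the right of (1), whose tail is asymptotic to $\sqrt{2/(\pi k)}$. Since $D\to\infty$ with $m$, the order in Theorem 1 cannot be improved.

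**Theorem 4.** *Under Assumption 3,*
$$\tfrac54\,\pi_0\,\mathbb E q_\infty\le\mathrm{FDR}_\infty\le2\,\pi_0\,\mathbb E q_\infty .$$
*Both constants are sharp. The lower bound holds for any density of the informative p-values. Without a restriction on their law, no upper constant exists.*

**Theorem 5.** *Under Assumption 3, almost surely,*
$$\mathbb E\Big[\frac{|\hat S^\circ\cap N|}{K_\infty}\,\Big|\,q_\infty\Big]\le\pi_0\,q_\infty .$$

Thus, reporting $\hat S^\circ$ with probability $1-1/K_\infty$, and nothing otherwise, gives $\mathbb E[\mathrm{FDP}\mid q_\infty]\le\pi_0q_\infty$. In particular, $\mathbb E[\mathrm{FDP}/q_\infty]\le\pi_0$. Always reporting $\hat S^\circ$ costs at most a factor of two.

For the last statement, split the sorted p-values into blocks $B_1,B_2,\dots$ along the linear pieces of the greatest convex minorant of the points $(k,P_{(k)})$, with $P_{(0)}=0$. If $\rho_h$ is the slope on $B_h$, then $\ell_h=p\rho_h$ is the reciprocal of the Grenander density estimate there. It estimates the local FDR [11]. Let $B_h^\circ$ be $B_h$ without its last member.

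**Corollary 2.** *Under Assumption 3, let $\mathcal F_{h-1}$ record the members and p-values of the first $h-1$ blocks. On the event that $B_h$ exists,*
$$\mathbb E\Big[\frac{|B_h^\circ\cap N|}{|B_h|}\,\Big|\,\mathcal F_{h-1},\ell_h\Big]\le\ell_h .$$

### Proofs for finite noise injection

Below, $C$ denotes absolute constants that may change between occurrences.

We encode rankings as words $\omega$ in the letters $\mathsf a$ and $\mathsf o$. The number of each letter is fixed, and there is at least one $\mathsf o$. A prefix has counts $(x,y)$ if it contains $x$ letters $\mathsf a$ and $y$ letters $\mathsf o$. Define

$$\lambda(\omega)=\min_{\text{prefixes}}\frac{x+1}{y},\qquad H(\omega)=\max\{\min(x,y):\text{prefixes with }x\le\lambda(y+1)\}.$$

We erase the word one letter at a time from its end, as in the reverse martingale proofs of FDR control [3,15]. The relevant condition is the following.

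**(E)** Given the letters already erased, if the remaining prefix has counts $(x,y)$, the next letter erased is $\mathsf o$ with probability at most $y/(x+y)$.

**Lemma 1.** *Under (E), $\mathbb P(H>k)\le9/\sqrt k$ for all integers $k\ge1$.*

*Proof.* We may assume that $k\ge81$ and that both initial counts exceed $k$. Let $\tau$ be the first time at which $\min(x,y)=k$. Put $Z=y/(x+1)$, let $Z^*$ be its running maximum during erasure, and put $d=1-Z/Z^*$.

Before $\tau$, each step multiplies $Z$ by $1+\zeta$, where $\zeta=1/x$ if $\mathsf a$ is erased and $\zeta=-1/y$ otherwise. By (E), $\zeta$ has nonnegative conditional mean. The new value of $d$ is $(d-(1-d)\zeta)_+$, so the conditional mean increase of $d^2$ is at most the conditional mean of $\zeta^2$. On every path, the sum of $\zeta^2$ up to $\tau$ is at most $2\sum_{j>k}j^{-2}\le2/k$. Therefore

$$\mathbb E d_\tau\le\sqrt{2/k}. \tag{2}$$

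Put $\beta=(1+1/k)^2Z^*_\tau$, and let $F$ be the event that $Z\le\beta$ on all prefixes. If $H>k$, some prefix visited before $\tau$ satisfies $1/\lambda\le(y+1)/x\le\beta$. As $1/\lambda=\max Z$, the event $F$ occurs.

Now consider

$$M=\frac{y(y-1)(y-2)(y-3)}{(x+1)(x+2)(x+3)(x+4)} .$$

Erasing $\mathsf a$ multiplies $M$ by $(x+4)/x$, and erasing $\mathsf o$ multiplies it by $(y-4)/y$. By (E), $M$ is a submartingale while $x\ge1$. Stop it at the first time $\sigma\ge\tau$ at which $Z>\beta$ or $x=0$.

If $Z_\sigma>\beta$, the last letter erased was $\mathsf a$, so $y/(x+2)\le\beta$. Since $(x+1)(x+3)(x+4)\ge(x+2)^3$, we get $M_\sigma\le\beta^4$. Otherwise $x=0$ and $y\le\beta$, so $M_\sigma\le\beta^4/24$. The second case includes $F$. Optional stopping gives

$$\frac{M_\tau}{\beta^4}\le1-\frac{23}{24}\,\mathbb P(F\mid\text{letters erased by time }\tau).$$

At time $\tau$ both counts are at least $k$, so

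$$\frac{M_\tau}{\beta^4}=\frac{(1-d_\tau)^4}{(1+1/k)^8}\prod_{j=1}^3\frac{1-j/y}{1+j/(x+1)}\ \ge\ 1-4d_\tau-\frac{20}k .$$

With (2), this yields $\mathbb P(F)\le\frac{24}{23}\big(4\sqrt{2/k}+20/k\big)\le9/\sqrt k$. ∎

Call a law on words *monotone* if replacing an adjacent pair $\mathsf{ao}$ by $\mathsf{oa}$ never lowers the probability. By composing such moves, exchanging any $\mathsf o$ with an earlier $\mathsf a$ never lowers it either.

We also need a deterministic estimate. Suppose the $u$th $\mathsf a$ is turned into $\mathsf o$, or is exchanged with a later $\mathsf o$. Each prefix either keeps its counts or passes from $(x',y')$ to $(x'-1,y'+1)$, with $x'\ge u$. Since $y'\le(x'+1)/\lambda$, the new value $\lambda_u$ of $\lambda$ is at least $\lambda u/(u+1+\lambda)$.

If the word has a prefix with counts $x,y\ge1$, then $(1+\lambda)/x\le\eta:=1/x+2/y\le3$. Averaging over the letters $\mathsf a$ of that prefix gives

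$$\frac1x\sum_{u=1}^x\lambda_u\ge\kappa\lambda,\qquad \kappa=\int_0^1\frac{t\,dt}{t+\eta}=1-\eta\log(1+1/\eta)\ge\frac18. \tag{3}$$

**Lemma 2.** *A monotone law satisfies (E), and $\mathbb E[\lambda\log(1+H)]\le C\,\mathbb E\lambda$.*

*Proof.* Fix the erased letters, with remaining counts $x,y\ge1$. (If a count is zero, the next step is forced.) Let $w_{\mathsf o}$ and $w_{\mathsf a}$ be the total probabilities of the compatible words whose remaining prefix ends in $\mathsf o$ and in $\mathsf a$, respectively. Exchange a final $\mathsf o$ with each of the $x$ letters $\mathsf a$ in turn. Each prefix ending in $\mathsf a$ arises exactly $y$ times. Thus $xw_{\mathsf o}\le yw_{\mathsf a}$, which is (E).

Let $\tilde{\mathbb P}$ have density $\lambda/\mathbb E\lambda$ with respect to $\mathbb P$. The same count, together with (3), gives $\kappa x\tilde w_{\mathsf o}\le y\tilde w_{\mathsf a}$. Write $s$ for the conditional probability of erasing $\mathsf o$ under $\tilde{\mathbb P}$, and $s_0=y/(x+y)$. The odds of $s$ are then $\gamma$ times those of $s_0$, for some $\gamma\le1/\kappa$.

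Let $\mathbb Q$ erase $\mathsf o$ with probability $\min(s,s_0)$, using $s_0$ where $s$ is undefined. It satisfies (E). The one-step Kullback–Leibler divergence of $\tilde{\mathbb P}$ from $\mathbb Q$ is zero unless $s>s_0$. In that case it is at most the symmetrized divergence $(s-s_0)\log\gamma$. Since $s-s_0=s_0(1-s)(\gamma-1)$ and $(1/\kappa-1)^2\le C\eta^{3/2}$, this is at most

$$s(1-s)(\gamma-1)^2\le C\big[(1-s)x^{-3/2}+s\,y^{-3/2}\big].$$

Along a path, each value of $x$ is left by one erasure of $\mathsf a$, and each value of $y$ by one erasure of $\mathsf o$. The chain rule therefore gives $\mathrm{KL}(\tilde{\mathbb P}\Vert\mathbb Q)\le2C\sum_{j\ge1}j^{-3/2}$. By Lemma 1, $\mathbb E_{\mathbb Q}(1+H)^{1/4}\le C$. The Gibbs variational inequality now yields

$$\tfrac14\,\tilde{\mathbb E}\log(1+H)\le\mathrm{KL}(\tilde{\mathbb P}\Vert\mathbb Q)+\log\mathbb E_{\mathbb Q}(1+H)^{1/4}\le C. \qquad∎$$

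*Proof of Theorem 1.* Write $\mathsf a$ for artificial features and $\mathsf o$ for original ones. The law of the word is monotone by Assumptions 1 and 2. The prefix ending at the last selected feature has counts $(D,K)$, and $D+1=\lambda K$. Hence $\min(D,K)\le H$, and Lemmas 1 and 2 apply. ∎

*Proof of Corollary 1.* Outside the event in Theorem 1, either $K\le k$ or $D\le k$. More than $3k$ false discoveries then require at least $3k+1$ nulls among the top $4k+1$ members of $N\cup A$. Hoeffding's inequality for sampling without replacement [16] bounds this probability by $\exp\{-2(k+\frac12)^2/(4k+1)\}\le e^{-k/2}$.

For the second claim, if $D\le k$, every selected p-value lies below the $(k+1)$th artificial p-value. That value is independent of the original p-values and has mean $(k+1)/(m+1)$. The function $G$ is concave, so Jensen's inequality completes the proof. ∎

*Proof of Theorem 2.* Fix $i\in N$. Write $\mathsf a$ for the members of $A\cup\{i\}$ and $\mathsf o$ for the other features. By Assumption 1, given this word, the index $u$ of $i$ among the $m+1$ letters $\mathsf a$ is uniform.

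Let $c_j$ count the letters $\mathsf o$ before the $j$th $\mathsf a$, with $c_{m+2}=p-1$. The number of original features above the $j$th artificial feature is

$$R_j(u)=\begin{cases}c_j,&j<u,\\ c_{j+1}+1,&j\ge u,\end{cases}\qquad 1\le j\le m+1,$$

where $j=m+1$ stands for the end of the ranking. Thus $r(u)=\min_j j/R_j(u)$. If $J(u)$ is the smallest minimizer, then $D=J(u)-1$ and $K(u)=R_{J(u)}(u)$. Feature $i$ is selected exactly when $u\le J(u)$.

Passing from $u$ to $u+1$ lowers $R_u$ and changes nothing else. So $r(u)$ is nondecreasing, and $J(u+1)=J(u)$ unless $J(u)=u$. It follows that $i$ is selected for $u$ in an interval $\{1,\dots,v\}$, that $J(v)=v$, and that $J(u)\le v$ for all $u$. We obtain

$$\mathbb E\frac{\mathbf 1\{i\in\hat S\}}K=\frac{\mathbb E\Phi}{m+1},\qquad\Phi=\sum_{u=1}^v\frac1{K(u)}. \tag{4}$$

*Lower bound.* For $u\le v$ we have $K(u)\le K(v)$, so $\Phi\ge v/K(v)=r(v)\ge r(u)$. For $u>v$ we have $r(u)=r(v+1)\le(v+1)/K(v)$ and $J(u)\le v$. In both cases,

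$$\Phi\ge r(u)\,\frac{J(u)}{J(u)+1}.$$

Average over $u$ and sum (4) over $N$, using $|N|\,r/(m+1)=\bar\pi q_+$.

*Upper bound.* If $p=1$, then $r=u$ and the claim holds with $C=2$. Let $p\ge2$. We have $r(u)\le\lambda$, because $R_j(u)\ge c_j$ and $(m+1)/p\le(m+2)/(p-1)$. Hence $1/K(u)\le\min(1,\lambda/u)$ for $u\le v$, and $v\le\lambda K(v)$. Summing gives

$$\Phi\le\lambda\big(1+\log\min\{v,K(v)\}\big).$$

The word has a prefix with counts $(v,K(v)-1)$, which qualifies in the definition of $H$. So $\min\{v,K(v)\}\le1+H$. The law of the word is monotone, because $i$ is exchangeable with the artificial features. Lemma 2 gives $\mathbb E\Phi\le C\,\mathbb E\lambda$. Finally, (3) applied to the whole word gives $\mathbb E\lambda\le8\,\mathbb Er$. Sum (4) over $N$. ∎

### Proofs for unlimited noise injection

Write $K$ for $K_\infty$, and ignore ties, which have probability zero. The case $p=1$ is immediate, so let $p\ge2$. We use three published results.

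- **Harris's inequality** [17]. A nondecreasing and a nonincreasing function of independent variables have nonpositive covariance.
- **The FKG inequality** [18,19]. Consider the uniform law on a subset of $\mathbb R^n$ that is closed under coordinatewise minimum and maximum. Under it, two nonincreasing functions have nonnegative covariance.
- **Daniels's formula** [20]. The set of $z\in(0,T)^n$ with $z_{(k)}>\alpha k$ for all $k$ has volume $T^{n-1}(T-n\alpha)_+$.

For $\alpha>0$ and a finite collection $z$ of positive numbers, put $W(t)=t-\alpha\,\#\{l:z_l\le t\}$. Call $z$ *admissible* if $W(t)>0$ for all $t>0$, or equivalently if $z_{(k)}>\alpha k$ for all $k$.

For admissible $z$ and $h=1,2$, let $\alpha L_h(z)$ be the last time at which $W\le h\alpha$. Since $W$ jumps only downward, it equals $h\alpha$ at that time. So $L_h=h+\#\{l:z_l\le\alpha L_h\}$ is an integer.

Adding a point $t$ lowers $W$ by $\alpha$ from time $t$ onward. Hence $z\cup\{t\}$ is admissible exactly when $z$ is admissible and $t>\alpha L_1(z)$. In that case,

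$$L_1(z\cup\{t\})=\begin{cases}L_2(z),&\alpha L_1(z)<t<\alpha L_2(z),\\ L_1(z),&t>\alpha L_2(z).\end{cases} \tag{5}$$

**Lemma 3.** *Fix the p-values $z$ other than $P_j$, and regard $\rho$, $K$ and $b$ as functions of $t=P_j>0$. Then $\rho$ is continuous and piecewise linear, $\rho(0+)=0$, and almost everywhere*
$$\rho'(t)=\frac{\mathbf 1\{b=j\}}K,\qquad t\rho'(t)=\rho(t)\,\mathbf 1\{b=j\}. \tag{6}$$
*For measurable $F\ge0$,*
$$\int_0^\infty\mathbf 1\{b=j\}F(t,\rho,K)\,dt=\int_0^\infty\mathbf 1\{z\text{ admissible}\}\,L_1\,F(\alpha L_1,\alpha,L_1)\,d\alpha. \tag{7}$$

*Proof.* The function $\rho$ equals $t/K$ where $b=j$ and is locally constant elsewhere. This gives (6), and is the analogue for a ratio of the calculation in Lemma 2 of ref. 11. For admissible $z$, we have $\rho(t)>\alpha$ exactly when $t>\alpha L_1$. The substitution $\alpha=\rho(t)$ therefore has inverse $t=\alpha L_1$, with $K=t/\alpha=L_1$ and $dt=L_1\,d\alpha$. ∎

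**Lemma 4.** *Let $\psi\ge0$ be integrable and nonincreasing on $(0,\infty)^n$. For each $\alpha>0$ and each integer $l\ge2$,*
$$\int\mathbf 1\{z\text{ admissible},\,L_2=l\}\,(2L_1-l)\,\psi(z)\,dz\ge0 .$$

*Proof.* If $l=2$, then $L_1=1$ and the integrand vanishes. Otherwise, exactly $l-2$ coordinates lie below $\alpha l$ on this event. Fix which they are, and fix the values of the others. After sorting, the lower coordinates range over

$$\Omega=\{z_1<\dots<z_{l-2}<\alpha l:\ z_k>\alpha k\text{ for all }k\}.$$

This set is closed under coordinatewise minimum and maximum. On it, with $z_0=0$,

$$L_1=1+\max\{k\ge0:z_k\le\alpha(k+1)\},$$

which is nonincreasing. The sum of $\psi$ over the orderings of the lower coordinates is also nonincreasing. By the FKG inequality, it suffices to show that $L_1$ has mean $l/2$ under the uniform law on $\Omega$.

Let $V_j$ be the volume of the sorted admissible collections of $j-1$ points in $(0,\alpha j)$. The event $L_1=j$ says that the first $j-1$ points form such a collection, and that the remaining points, shifted down by $\alpha j$, form one with $l-j$ in place of $j$. Its volume is $V_jV_{l-j}$, for $1\le j\le l-1$. This is symmetric under $j\mapsto l-j$, so the mean is $l/2$. ∎

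*Proof of Theorem 3.* Put $U_k=P_{(k)}/P_{(k+1)}$, with $P_{(p+1)}=1$. These ratios are independent when $S=\emptyset$, and $P_{(k)}=\prod_{j\ge k}U_j$.

In general, the likelihood ratio of the sorted sample relative to the uniform case is the joint density averaged over permutations. It is nonincreasing in every $U_j$. Increasing $U_j$ multiplies the first $j$ order statistics by a common factor and fixes the others. The minimizer $K$ then either stays where it is or moves from an index at most $j$ to one above $j$. So $K$ is nondecreasing in every $U_j$, and Harris's inequality gives the comparison.

Now let $S=\emptyset$. The event $\{z\text{ admissible},L_1=k\}$ requires $k-1$ admissible points below $\alpha k$, and $p-k$ points above it that are admissible after a shift by $\alpha k$. By (7) and Daniels's formula,

$$\mathbb P(K=k)=p\binom{p-1}{k-1}k^{k-2}\int_0^{1/p}k\alpha^{k-1}(1-k\alpha)^{p-k-1}(1-p\alpha)\,d\alpha .$$

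The integrand is the derivative of $\alpha^k(1-k\alpha)^{p-k}$, which proves the equality in (1). With $e_n=e^{-n}n^n/n!$, the probability equals $e_ke_{p-k}/(ke_p)$. The inequality follows because $e_n$ is decreasing. ∎

*Proof of Theorem 5.* Fix $i\in N$, $j\ne i$ and a bounded measurable $\varphi\ge0$. Let $z$ denote the p-values other than $P_i$ and $P_j$. The joint density is $\mathbf 1\{P_i<1\}\,g(P_j,z)$, where $g$ is nonincreasing and is extended by zero outside the unit cube.

Define the measure $d\mu=\varphi(\alpha)\,\alpha\,\mathbf 1\{z\text{ admissible}\}\,dz\,d\alpha$, and write $L_h=L_h(z)$. Apply (7) to $P_j$, and then integrate over $P_i$ using (5).

The event $P_i<P_j$ corresponds to the first case of (5). Also, $g(\alpha L_2,z)=0$ unless $\alpha L_2<1$, in which case the whole interval $(\alpha L_1,\alpha L_2)$ lies in $(0,1)$. Therefore

$$\mathbb E\Big[\varphi(\rho)\frac{\mathbf 1\{b=j,\ i\in\hat S^\circ\}}K\Big]=\int(L_2-L_1)\,g(\alpha L_2,z)\,d\mu .$$

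Using both cases of (5),

$$\mathbb E\big[\varphi(\rho)\,\rho\,\mathbf 1\{b=j\}\big]=\int\Big[\alpha L_2(L_2-L_1)\,g(\alpha L_2,z)+(1-\alpha L_2)_+L_1\,g(\alpha L_1,z)\Big]d\mu .$$

The second expression minus the first equals

$$\int(1-\alpha L_2)_+\Big[L_1\,g(\alpha L_1,z)-(L_2-L_1)\,g(\alpha L_2,z)\Big]d\mu .$$

Since $g(\alpha L_1,z)\ge g(\alpha L_2,z)$, this is at least

$$\int(1-\alpha L_2)_+\,(2L_1-L_2)\,g(\alpha L_2,z)\,d\mu .$$

For each $\alpha$ and each value $l$ of $L_2$, apply Lemma 4 with $\psi=g(\alpha l,\cdot)$. This function is integrable, being at most $(\alpha l)^{-1}\int_0^{\alpha l}g(t,\cdot)\,dt$. The difference is thus nonnegative. Summing over $j\ne i$ gives

$$\mathbb E\Big[\varphi(\rho)\frac{\mathbf 1\{i\in\hat S^\circ\}}K\Big]\le\mathbb E\big[\varphi(\rho)\,\rho\,\mathbf 1\{b\ne i\}\big]. \tag{8}$$

Now sum over $i\in N$ and use $|N|\rho=\pi_0q_\infty$. Since $\varphi$ is arbitrary, the theorem follows. ∎

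*Proof of Theorem 4.* Fix $i\in N$ and condition on the other p-values $z_1<\dots<z_{p-1}$. Then $t=P_i$ is uniform.

*Upper bound.* By (6),

$$\mathbb E\Big[\frac{\mathbf 1\{b=i\}}K\,\Big|\,z\Big]=\rho(1)=\int_0^1(\rho+t\rho')\,dt=\mathbb E\big[\rho\,(1+\mathbf 1\{b=i\})\mid z\big]. \tag{9}$$

Take expectations and add (8) with $\varphi=1$. This gives $\mathbb E[\mathbf 1\{i\in\hat S_\infty\}/K]\le2\,\mathbb E\rho$. Sum over $N$.

*Lower bound.* Feature $i$ is selected exactly when

$$\min_{s\ge t}\frac s{1+\#\{k:z_k\le s\}}<\min_{k:\,z_k<t}\frac{z_k}k .$$

The left side is nondecreasing in $t$ and the right side is nonincreasing. Selection therefore occurs on an interval $(0,t^*)$, with $z_1\le t^*\le1$. There the cutoff $P_{(K)}=\rho K$ is the minimizer on the left, so the cutoff and $K$ are nondecreasing in $t$.

Raising $t$ toward the cutoff leaves the selection unchanged, so the cutoff is at most $t^*$. Moreover, $\rho$ is constant on $[t^*,1]$ by (6). With $K^*=K(t^*-)$, we conclude that $t^*\ge\rho(1)K^*$.

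Put $t_1=\min_kz_k/(k+1)$, so that $\rho(1)/2\le t_1<z_1$. We have $K=1$ for $t<t_1$ and $K\ge2$ for $t_1<t<z_1$. Hence $K^*\ge2$, and

$$\int_0^{t^*}\frac{dt}{K}\ \ge\ t_1+\frac{t^*-t_1}{K^*}\ \ge\ \rho(1)+\frac{t_1}2\ \ge\ \frac54\,\rho(1)\ \ge\ \frac54\,\mathbb E[\rho\mid z].$$

Take expectations and sum over $N$. Monotonicity of the density was not used.

*Sharpness.* If $S=\emptyset$, then $q_\infty$ is uniform by Daniels's formula and $\mathrm{FDR}_\infty=1$, so the upper bound is attained. In this case, summing (9) over $i$ also gives $\mathbb E[1-1/K]=(p-1)/(2p)$.

Next take one null feature $i$ and $n$ independent informative p-values, uniform on $(0,\varepsilon)$ with $\varepsilon<1/2$. Then $\mathbb E\rho(1)=\varepsilon/(2n)$. As $\rho(t)=\rho(1)$ for $t>2\varepsilon$, we have $\mathbb E\rho\sim\varepsilon/(2n)$ when $\varepsilon\to0$.

The event $i\in\hat S^\circ$ requires $P_i<\varepsilon$, and given this, all $n+1$ values are independent uniforms on $(0,\varepsilon)$. By symmetry and the formula above, $\mathbb E[\mathbf 1\{i\in\hat S^\circ\}/K]=\varepsilon n/(2(n+1)^2)$. Together with (9),

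$$\frac{\mathrm{FDR}_\infty}{\pi_0\,\mathbb Eq_\infty}\longrightarrow1+\frac{n^2}{(n+1)^2}\qquad(\varepsilon\to0).$$

This equals $5/4$ for $n=1$ and tends to $2$ as $n\to\infty$. Both constants are thus approached with strong signals.

*Need for a restriction.* Take one null feature, and fix the other p-values at $z_k=k/p$. If $(k-1)/p<P_i<k/p$, then $i$ is selected and $K\le k+1$. Since $\rho\le1/p$, the ratio is at least $\sum_{k=1}^p1/(k+1)$, which is unbounded. ∎

*Proof of Corollary 2.* The case $h=1$ is Theorem 5. For $h\ge2$, suppose the earlier blocks contain $k_0<p$ values, the largest being $t_0$. Given $\mathcal F_{h-1}$, the other coordinates have density proportional to the joint density restricted to $(t_0,1)^{p-k_0}$, conditioned further on $\rho_h>\rho_{h-1}$.

Without that last conditioning, the rescaled values $(P_j-t_0)/(1-t_0)$ satisfy Assumption 3. Their selection is $B_h$, and their reported minimum is $(p-k_0)\rho_h/(1-t_0)$. The last conditioning is on an event determined by $\rho_h$, so it does not change expectations given $\rho_h$. Theorem 5 therefore bounds the conditional expectation by $(p-k_0)\rho_h/(1-t_0)$.

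Convexity of the minorant gives $t_0/k_0\le P_{(p)}/p<1/p$. Hence $(p-k_0)/(1-t_0)\le p$, and the bound is at most $\ell_h$. ∎
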